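# Weighted Mecke identities for the Dirichlet–Ferguson measure: uniqueness and counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test the Mecke-type identity of the Dirichlet–Ferguson measure only against products $w(x)G(\eta)$, with prescribed bounded weights $w$ of arbitrary sign. For a finite diffuse intensity, one weight characterizes the measure if and only if it is almost everywhere non-zero. For the Dirichlet distribution with parameter $(\alpha_1,\dots,\alpha_k)$ this fails. A $d$-dimensional space of weights, in general position and containing no positive weight, characterizes that distribution among laws on the orthant if and only if $d\ge\sum_i\min(\alpha_i,1)$. Below this threshold we construct other solutions.

## 1. Introduction and the main results

Fix a measurable space $(\mathbb X,\mathcal X)$ with measurable singletons and a finite measure $\sigma$ on it, of mass $\beta:=\sigma\mathbb X>0$. Let $\mathbf M$ be the cone of finite measures on $\mathbb X$, with the $\sigma$-algebra generated by the evaluations. A *random measure* is a random element of $\mathbf M$. We write $\mu f:=\int f\,d\mu$. We call $\sigma$ *diffuse* if every set of positive measure has a subset of strictly smaller positive measure.

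**Weighted Mecke identities.** A *weight* is a bounded measurable function $w\colon\mathbb X\to\mathbb R$. A random measure $\eta$ *solves* $(\mathrm M_w)$ if $\mathbb E|\eta w|<\infty$ and, for all bounded measurable $G\colon\mathbf M\to\mathbb R$,

$$
\mathbb E\big[\eta w\,G(\eta)\big]=\int\!\!\int_0^1\mathbb E\big[G((1-t)\eta+t\delta_x)\big]\,w(x)\,(1-t)^{\beta-1}\,dt\,d\sigma(x).\tag{$\mathrm M_w$}
$$

Let $\mathcal D_\sigma$ be the Dirichlet–Ferguson measure with intensity $\sigma$ [3]. Every $\eta\sim\mathcal D_\sigma$ solves $(\mathrm M_w)$ for all $w$; see [2, Thm. 1.1] for diffuse $\sigma$ and [7, Thm. 2.1] in general. We call a set $W$ of weights *determining* if every random measure solving $(\mathrm M_w)$ for all $w\in W$ has law $\mathcal D_\sigma$.

**Theorem** (Dello Schiavo and Lytvynov [2, Thm. 1.1 and §3]). *The weight $w\equiv1$ is determining if $\sigma$ is diffuse, and also if $\mathbb X$ is finite and $\sigma$ charges each point.*

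**Main results.** We ask which weights can replace the constant one. The two settings of [2] give different answers.

**Theorem 1.1** (Diffuse intensity). *Let $\sigma$ be diffuse. For a set $W$ of weights, the following are equivalent:*

*(i) $W$ is determining;*

*(ii) every random probability solving $(\mathrm M_w)$ for all $w\in W$ has law $\mathcal D_\sigma$;*

*(iii) there is no $B\in\mathcal X$ with $\sigma B>0$ on which each $w\in W$ vanishes $\sigma$-a.e.*

*In particular, a single weight $w$ is determining if and only if $w\ne0$ $\sigma$-a.e.*

Now let $\mathbb X=\{1,\dots,k\}$ with $k\ge2$, and $\sigma=\sum_i\alpha_i\delta_i$ with all $\alpha_i>0$. Then $\mathbf M=[0,\infty)^k$, and $\mathcal D_\sigma$ is the Dirichlet distribution $D_{\boldsymbol\alpha}$ on the simplex $\Delta^{k-1}$. A vector is *positive* if all its entries are strictly positive. A subspace of $\mathbb R^k$ of dimension $d\geq 1$ is *in general position* if each of its non-zero elements has fewer than $d$ zero entries. Almost every subspace has this property.

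**Theorem 1.2** (The number of weights needed for $D_{\boldsymbol\alpha}$). *Let $W\subseteq\mathbb R^k$ be a $d$-dimensional subspace in general position. The following are equivalent:*

*(i) $W$ is determining;*

*(ii) $W$ contains a positive vector, or*

$$
d\ \ge\ \sum_{i=1}^k\min(\alpha_i,1).\tag{1.1}
$$

*If (ii) fails and $d\le k-2$, there are solutions on $\Delta^{k-1}$, different from $D_{\boldsymbol\alpha}$, whose density with respect to $D_{\boldsymbol\alpha}$ is arbitrarily close to $1$ in the uniform norm. If $d=k-1$, then $D_{\boldsymbol\alpha}$ is the only solution concentrated on $\Delta^{k-1}$.*

Thus a single sign-changing weight without zeros characterizes $D_{\boldsymbol\alpha}$ exactly when $\beta\le1$ (Corollary 3.5). For diffuse intensities there is no restriction on $\beta$.

**Remark 1.3.** For random probabilities, $(\mathrm M_1)$ is Sethuraman's fixed-point equation [8], and uniqueness follows by iteration. The proof in [2] drops the assumption $\eta\mathbb X=1$ and uses a recurrence for the moments on each finite partition. For a sign-changing weight, $(\mathrm M_w)$ is no longer a fixed-point equation, and a fixed partition does not suffice in general (Remark 3.6).

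**Remark 1.4.** Last [7] strengthened the characterization in another direction. He keeps all weights and shows, under mild non-degeneracy assumptions, that the law of $t$ need not be prescribed. We know of no earlier result on $(\mathrm M_w)$ for a prescribed sign-changing weight.

**Remark 1.5.** We do not treat intensities having both atoms and a diffuse part, or infinitely many atoms. Nor do we treat subspaces of $\mathbb R^k$ of dimension $d\ge2$ that are not in general position.

**Plan of the work.** In §2 we attach to $\eta$ a scale-invariant transform $H$, which is constant only for $\mathcal D_\sigma$. In §3 we prove uniqueness by showing that $H$ is monotone, and we construct the counterexamples. Explicit examples are given in §4.

## 2. Preliminaries

**A scale-invariant transform.** Adjoin a point $\partial$ to $\mathbb X$, write $\hat{\mathbb X}:=\mathbb X\sqcup\{\partial\}$, and extend $\sigma$ and all weights by zero. For $\eta\in\mathbf M$ put

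$$
\hat\eta:=\eta+|1-\eta\mathbb X|\,\delta_\partial .
$$

Then $\hat\eta\hat{\mathbb X}\ge1$. For $x\in\mathbb X$, the map $\eta\mapsto\hat\eta$ sends $(1-t)\eta+t\delta_x$ to $(1-t)\hat\eta+t\delta_x$.

Let $\mathcal F$ be the set of measurable $f\colon\hat{\mathbb X}\to(0,\infty)$ bounded away from $0$ and $\infty$. Given a random measure $\eta$, set

$$
L(f):=\mathbb E\big[(\hat\eta f)^{-\beta}\big]\in(0,\infty),\qquad H(f):=L(f)\,e^{\sigma\log f},\qquad f\in\mathcal F.
$$

Clearly

$$
H(cf)=H(f),\qquad c>0.\tag{2.1}
$$

For random probabilities, $L$ is the generalized Stieltjes transform, and the identity $H\equiv1$ for $\mathcal D_\sigma$ is the Cifarelli–Regazzini identity [1]. Hitczenko and Letac [5] derived $(\mathrm M_1)$ for $D_{\boldsymbol\alpha}$ by differentiating $L$ along $(1,\dots,1)$. Part (b) below is that computation in an arbitrary direction.

**Lemma 2.1.** *(a) $H$ is constant if and only if $\eta\sim\mathcal D_\sigma$.*

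*(b) Let $\mathbb X$ be finite. If $\eta$ solves $(\mathrm M_w)$, then $w\cdot\nabla H\equiv0$. The converse holds if $\eta\mathbb X\le1$ a.s.*

*Proof.* (a) If $H$ is constant, then $L(f)$ does not depend on $f(\partial)$. Hence $\hat\eta\{\partial\}=0$ a.s., so $\eta\mathbb X=1$ a.s. and $H\equiv H(1)=1$. We may therefore assume that $\eta$ is a random probability.

Let $R$ be independent of $\eta$ and gamma distributed with shape $\beta$ and rate $1$. For bounded $g\ge0$ we have $\mathbb E e^{-R\eta g}=L(1+g)$. By (2.1), $H\equiv1$ if and only if $R\eta$ has Laplace transform $e^{-\sigma\log(1+g)}$, that is, $R\eta$ is a gamma process with intensity $\sigma$. The normalization of a gamma process has law $\mathcal D_\sigma$ and is independent of the total mass [3, 10]. So this condition is equivalent to $\eta\sim\mathcal D_\sigma$.

(b) For $a,b>0$, the substitution $u=t/(1-t)$ gives

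$$
\int_0^1\frac{(1-t)^{\beta-1}\,dt}{((1-t)a+tb)^{\beta+1}}=\int_0^\infty\frac{du}{(a+ub)^{\beta+1}}=\frac1{\beta a^\beta b}.
$$

For the bounded function $G_f(\eta):=(\hat\eta f)^{-\beta-1}$, the identity $(\mathrm M_w)$ therefore reads $-w\cdot\nabla L(f)=L(f)\,\sigma(w/f)$. This is the equation $w\cdot\nabla H(f)=0$.

For the converse, the difference of the two sides of $(\mathrm M_w)$ is the integral of $G$ against a finite signed measure on $\{\eta\mathbb X\le1\}$. The map $\eta\mapsto\hat\eta$ identifies this set with a simplex. Suppose that the signed measure annihilates every $G_f$. Expanding $G_{1+ug}$ in powers of $u$ shows that it annihilates $(\hat\eta g)^j$ for all $g$ and $j$. By polarization it annihilates all polynomials, so it is zero. ∎

**A homogeneous lift.** Define a measure $\Lambda$ on the finite measures $\nu$ over $\hat{\mathbb X}$ by

$$
\int\Phi\,d\Lambda:=\frac1{\Gamma(\beta)}\,\mathbb E\int_0^\infty\Phi(r\hat\eta)\,r^{\beta-1}\,dr .
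$$

Then $L(f)=\int e^{-\nu f}\,d\Lambda(\nu)$. For $\eta\sim\mathcal D_\sigma$, this is the infinite-dimensional Lebesgue measure of [10].

The next proof first reverses the passage from the gamma measure to $\mathcal D_\sigma$ made in [2]. It then uses a differential equation for a transform, as in the characterization of the gamma measure in [4].

**Lemma 2.2.** *Let $\eta$ solve $(\mathrm M_w)$. Let $\Phi$ and $\varphi$ be measurable, with $0\le\Phi(\nu)\le e^{-c\nu\hat{\mathbb X}}$ and $0\le\varphi(x,s)\le e^{-cs}$ for some $c>0$. Assume that, for every $\nu$,*

$$
\Phi(\nu+s\delta_x)=\Phi(\nu)\,\varphi(x,s)\qquad\text{for }\sigma\otimes ds\text{-a.e. }(x,s).\tag{2.2}
$$

*Let $S:=\sum_j s_jw(x_j)$, where $\{(x_j,s_j)\}$ is a Poisson process on $\mathbb X\times(0,\infty)$ with intensity $\varphi(x,s)s^{-1}ds\,d\sigma(x)$. Then, for every Borel $u\colon\mathbb R\to[0,\infty)$,*

$$
\int u(\nu w)\,\Phi(\nu)\,d\Lambda(\nu)=\mathbb E[u(S)]\int\Phi\,d\Lambda .
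$$

*Proof.* Let $\Psi$ be measurable with $|\Psi(\nu)|\le e^{-c\nu\hat{\mathbb X}}$. The function $G(\eta):=\int_0^\infty\Psi(r\hat\eta)r^\beta dr$ is bounded, because $\hat\eta\hat{\mathbb X}\ge1$. Insert it in $(\mathrm M_w)$, and on the right substitute $r'=r(1-t)$ and $s=rt$. Since $r^\beta(1-t)^{\beta-1}dr\,dt=(r')^{\beta-1}dr'\,ds$, we obtain

$$
\int\nu w\,\Psi(\nu)\,d\Lambda(\nu)=\int\!\!\int\!\!\int_0^\infty\Psi(\nu+s\delta_x)\,w(x)\,ds\,d\sigma(x)\,d\Lambda(\nu).
$$

Take $\Psi(\nu)=e^{i\theta\nu w}\Phi(\nu)$ and put $\chi(\theta):=\int e^{i\theta\nu w}\Phi\,d\Lambda$. By (2.2),

$$
\chi'(\theta)=\chi(\theta)\int\!\!\int_0^\infty iw(x)\,e^{i\theta sw(x)}\varphi(x,s)\,ds\,d\sigma(x).
$$

Hence

$$
\chi(\theta)=\chi(0)\exp\int\!\!\int_0^\infty\big(e^{i\theta sw(x)}-1\big)\varphi(x,s)\,\frac{ds}s\,d\sigma(x).
$$

By Campbell's theorem [6, §3.2], the right-hand side is $\chi(0)\,\mathbb Ee^{i\theta S}$. Uniqueness of the Fourier transform concludes the proof. ∎

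## 3. Proofs and corollaries

**Diffuse intensity.** We shall tilt $\Lambda$ by $e^{-t\nu w}$ and let $t\to\infty$. To make the tilt integrable, we first exclude large atoms on $\{w<0\}$. Diffuseness of $\sigma$ makes this truncation compatible with (2.2).

**Proposition 3.1.** *Let $\eta$ solve $(\mathrm M_w)$. Assume either that $\sigma$ is diffuse and $w\neq0$ $\sigma$-a.e., or that $w>0$ on $\mathbb X$. If $f,g\in\mathcal F$ satisfy $f\le g$, and $f=g$ on $A:=\{w<0\}$, then $H(g)\le H(f)$.*

*Proof.* If $A=\varnothing$, set $N:=0$. Otherwise $\sigma$ is diffuse, and repeated halving of $\mathbb X$ gives a measurable $U\colon\mathbb X\to[0,1)$ whose level sets are all $\sigma$-null. Let $N(\nu)$ be the largest mass that $U_*(\nu|_A)$ gives to a point. This function is measurable, since

$$
N(\nu)=\lim_{j\to\infty}\ \max_{0\le l<2^j}\ \nu\big(A\cap\{l\le2^jU<l+1\}\big).
$$

For fixed $\nu$, the measure $U_*(\nu|_A)$ has at most countably many atoms. So, for $\sigma$-a.e. $x\in A$, the point $U(x)$ is not one of them, and $N(\nu+s\delta_x)=\max(N(\nu),s)$. For $x\notin A$ we have $N(\nu+s\delta_x)=N(\nu)$. Thus, for each $\kappa>0$, (2.2) holds for

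$$
\Phi_f(\nu):=e^{-\nu f}\,\mathbf 1\{N(\nu)\le\kappa\},\qquad\varphi_f(x,s):=e^{-sf(x)}\,\mathbf 1\{x\notin A\text{ or }s\le\kappa\}.
$$

Put $Z_f:=\int\Phi_f\,d\Lambda$. For $t>0$, Lemma 2.2, Campbell's theorem and Frullani's integral give

$$
\int e^{-t\nu w}\,\Phi_f\,d\Lambda=Z_f\,\exp\Big(C_t-\int_{\{w>0\}}\log\Big(1+\frac{tw}f\Big)d\sigma\Big),\tag{3.1}
$$

where

$$
C_t:=\int_A\int_0^\kappa\big(e^{ts|w(x)|}-1\big)e^{-sf(x)}\,\frac{ds}s\,d\sigma(x)<\infty .
$$

Formula (3.1) also holds for $g$, with the same $C_t$, because $f=g$ on $A$. Since $\Phi_g\le\Phi_f$,

$$
Z_g\le Z_f\,\exp\int_{\{w>0\}}\log\frac{1+tw/g}{1+tw/f}\,d\sigma .
$$

The integrand lies between $\log(f/g)$ and $0$, and tends to $\log(f/g)$ as $t\to\infty$. Moreover $f=g$ $\sigma$-a.e. outside $\{w>0\}$. Hence $Z_g\le Z_f\,e^{\sigma\log(f/g)}$. As $\kappa\to\infty$, we have $Z_f\uparrow L(f)$ and $Z_g\uparrow L(g)$, which gives $H(g)\le H(f)$. ∎

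*Proof of Theorem 1.1.* The implication (i)⇒(ii) is trivial.

(ii)⇒(iii). Suppose that $\sigma B>0$ and that each $w\in W$ vanishes a.e. on $B$. Choose $\sigma'\ll\sigma$, different from $\sigma$, with $\sigma'=\sigma$ off $B$ and $\sigma'B=\sigma B$. The identity $(\mathrm M_w)$ involves $\sigma$ only through $\beta$ and $w\,d\sigma$, and neither has changed. So $\mathcal D_{\sigma'}\ne\mathcal D_\sigma$ is another solution.

(iii)⇒(i). Let $\eta$ solve $(\mathrm M_w)$ for all $w\in W$. Choose $w_1,w_2,\dots\in W$ maximizing the $\sigma$-measure of $\bigcup_j\{w_j\neq0\}$. By (iii), this union has full measure. Put

$$
w:=\sum_j\frac{2^{-j}u_j\,w_j}{1+\sup|w_j|+\mathbb E|\eta w_j|},\qquad u_j\in[0,1].
$$

If the $u_j$ are independent and uniform, then $w(x)\ne0$ a.s. for each $x$ in the union. By Fubini's theorem we can fix the $u_j$ so that $w\ne0$ $\sigma$-a.e. By dominated convergence, $\eta$ solves $(\mathrm M_w)$, and hence also $(\mathrm M_{-w})$.

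Let $f\le g$ in $\mathcal F$. Define $h:=f$ on $\{w<0\}$ and $h:=g$ elsewhere. Proposition 3.1 applied to $w$ gives $H(h)\le H(f)$. Applied to $-w$, it gives $H(g)\le H(h)$. Thus $H$ is non-increasing on $\mathcal F$, and (2.1) yields

$$
H(1)=H(\sup f)\le H(f)\le H(\inf f)=H(1).
$$

By Lemma 2.1(a), $\eta\sim\mathcal D_\sigma$. ∎

**The Dirichlet distribution.** Let $W$ be as in Theorem 1.2, and put $V:=W^\perp$ and $n:=k-d$. General position means that the coordinate projection $W\to\mathbb R^I$ is bijective whenever $|I|=d$. If $v\in V$ is supported in such an $I$, choose $w\in W$ equal to $v$ on $I$. Then $|v|^2=v\cdot w=0$. Hence

$$
\text{every non-zero }v\in V\text{ has fewer than }n\text{ zero entries.}\tag{3.2}
$$

Throughout Lemmas 3.2 and 3.3 we assume that $W$ contains no positive vector, so that $n\ge1$. Then $W$ contains no non-zero $w\ge0$ either. Indeed, such a $w$ has fewer than $d$ zeros, so some $w'\in W$ equals $1$ at all of them, and $w+\varepsilon w'$ is positive for small $\varepsilon>0$.

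Stiemke's alternative [9] states that the orthogonal complement of a subspace with no non-zero non-negative vector contains a positive vector. Therefore

$$
V\text{ contains a positive vector.}\tag{3.3}
$$

Suppose first that (1.1) holds. Let $J:=\{i:\alpha_i<1\}$, which is non-empty since $d<k$. Condition (1.1) says that

$$
\ell:=|J|-n\ \ge\ \sum_{i\in J}\alpha_i>0.\tag{3.4}
$$

Let $V_J\subseteq\mathbb R^J$ be the coordinate projection of $V$. It has dimension $n$ by (3.2). Its orthogonal complement $W_J$ in $\mathbb R^J$ has dimension $\ell$ and consists of the elements of $W$ supported in $J$. Let $\pi\colon\mathbb R^J\to W_J$ be the orthogonal projection.

**Lemma 3.2.** *Assume (1.1). Let $Y=(Y_i)_{i\in J}$ have independent gamma entries, with shapes $\alpha_i$ and arbitrary rates. Then, for every $\rho>0$,*

$$
\lim_{\varepsilon\downarrow0}\ \mathbb P\big(|Y|>\rho\ \big|\ |\pi Y|\le\varepsilon\big)=0.
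$$

*Proof.* Let $p_Y$ be the density of $Y$. Split $\mathbb R^J=V_J\oplus W_J$. Fatou's lemma gives, for some $c>0$,

$$
\liminf_{\varepsilon\downarrow0}\ \varepsilon^{-\ell}\,\mathbb P(|\pi Y|\le\varepsilon)\ \ge\ c\int_{V_J\cap(0,\infty)^J}p_Y(v)\,dv .
$$

By (3.3), the domain of integration is a non-empty open cone in $V_J$. In polar coordinates, the radial integrand is of order $r^{\sum_J\alpha_i-\ell-1}$ near $r=0$. By (3.4), the integral is infinite.

It remains to show that $\mathbb P(|Y|>\rho,\ |\pi Y|\le\varepsilon)=O(\varepsilon^\ell)$. By (3.2) and compactness, there is $c'>0$ such that every $v\in V_J$ has at least $\ell$ entries of modulus at least $c'|v|$. Apply this to $v=Y-\pi Y$. For small $\varepsilon$, on the event in question there is a set $I\subseteq J$ with $|I|=\ell$ and $Y_i\ge c'\rho/4$ for all $i\in I$.

Fix such an $I$ and condition on $(Y_i)_{i\notin I}$. By (3.2), $\pi$ is injective on the vectors supported in $I$. So the condition $|\pi Y|\le\varepsilon$ confines $(Y_i)_{i\in I}$ to a set of volume $O(\varepsilon^\ell)$, uniformly in the conditioning. The density of $(Y_i)_{i\in I}$ is bounded on $[c'\rho/4,\infty)^I$. Summing over $I$ proves the bound. ∎

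When (1.1) fails, we use instead a bound on averages of the Dirichlet density along $V$. Put

$$
p(y):=\prod_{i=1}^k\frac{y_i^{\alpha_i-1}}{\Gamma(\alpha_i)}\quad\text{on }(0,\infty)^k,\qquad p:=0\quad\text{elsewhere},
$$

and write $y_*:=\min_iy_i$. Call a random vector $m$ in $V$ *admissible* if it has a bounded density with respect to Lebesgue measure on $V$ and takes values in $[c,1]^k$ for some $c>0$. Such vectors exist by (3.3). Define

$$
K_m(y):=\frac{\mathbb E\,p(y-m)}{p(y)},\qquad y\in(0,\infty)^k.
$$

**Lemma 3.3.** *Assume that (1.1) fails, and let $m$ be admissible. Then $K_m(y)=0$ if $y_*\le c$. Moreover, there is $C<\infty$ such that $|K_m(y)-1|\le C/y_*$ for all $y\in(0,\infty)^k$.*

*Proof.* The first claim is clear. If $y_*\ge2$, then $1-m_i/y_i\in[1-1/y_*,1]\subseteq[\frac12,1]$ for each $i$, and the second claim follows. It therefore suffices to prove that $K_m$ is bounded.

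Put $a_i:=1-\min(\alpha_i,1)\in[0,1)$. The failure of (1.1) means that $\sum_ia_i<n$. Choose $b\in(0,1)$ with $b\ge\max_ia_i$ and $nb\ge\sum_ia_i$. Let $\lambda_1,\dots,\lambda_k\ge0$, and let $I$ index the $n$ largest of them. Then

$$
\sum_ia_i\lambda_i-b\sum_{i\in I}\lambda_i\ \le\ \Big(\sum_ia_i-nb\Big)\min_{i\in I}\lambda_i\ \le\ 0.\tag{3.5}
$$

Set $z_i:=\min(1,|y_i-m_i|)$. If $m_i<y_i$, then $z_i/2\le1-m_i/y_i\le1$, as one sees by treating $y_i\le2$ and $y_i>2$ separately. Using (3.5) with $\lambda_i=-\log z_i$, we get

$$
\frac{p(y-m)}{p(y)}\le2^k\prod_{i=1}^kz_i^{-a_i}\le2^k\sum_{|I|=n}\ \prod_{i\in I}z_i^{-b}.
$$

By (3.2), the projection $V\to\mathbb R^I$ is bijective for $|I|=n$. So $(m_i)_{i\in I}$ has a bounded density on $[0,1]^I$. Finally,

$$
\int_0^1\min(1,|y_i-u|)^{-b}\,du\le1+\frac2{1-b}
$$

for every $y_i$. Hence $K_m$ is bounded. ∎

*Proof of Theorem 1.2.* **(ii)⇒(i).** Let $\eta$ solve $(\mathrm M_w)$ for all $w\in W$. If $W$ contains a positive vector, then $H$ is non-increasing by Proposition 3.1. It is therefore constant by (2.1), and Lemma 2.1(a) applies.

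Otherwise (1.1) holds. For $f\in\mathcal F$, let $Y^f$ be as in Lemma 3.2, with rates $f_i$. Apply Lemma 2.2 with $\Phi(\nu)=e^{-\nu f}$. For every $w\in W_J$, the law of $\nu w$ under the probability measure $e^{-\nu f}d\Lambda/L(f)$ is then that of $w\cdot Y^f$. By the Cramér–Wold theorem,

$$
\int\mathbf 1\{|\pi\nu_J|\le\varepsilon\}\,e^{-\nu f}\,d\Lambda(\nu)=L(f)\,\mathbb P(|\pi Y^f|\le\varepsilon),\tag{3.6}
$$

where $\nu_J:=(\nu\{i\})_{i\in J}$.

Let $g\ge f$, with $g=f$ off $J$. The left-hand side of (3.6) does not increase when $f$ is replaced by $g$. The law of $Y^g$ has density $\prod_{i\in J}(g_i/f_i)^{\alpha_i}e^{-(g_i-f_i)y_i}$ with respect to that of $Y^f$. Therefore

$$
H(g)\ \mathbb E\Big[e^{-\sum_{i\in J}(g_i-f_i)Y^f_i}\ \Big|\ |\pi Y^f|\le\varepsilon\Big]\le H(f).
$$

Letting $\varepsilon\downarrow0$ and using Lemma 3.2 gives $H(g)\le H(f)$.

Now write $-\nabla H(f)=(v,v_\partial)\in\mathbb R^k\times\mathbb R$. We have just shown that $v_i\ge0$ for $i\in J$. Also $v_\partial\ge0$ by the definition of $H$, and $v\in V$ by Lemma 2.1(b). By (3.2) and (3.4), there is $C$, depending only on $V$ and $J$, with $\sum_{i\notin J}|v_i|\le C\sum_{i\in J}|v_i|$. Euler's relation for (2.1) gives

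$$
0=\sum_{i=1}^kv_if_i+v_\partial f_\partial\ \ge\ \Big(\min_Jf-C\max_{\mathbb X\setminus J}f\Big)\sum_{i\in J}v_i+v_\partial f_\partial ,
$$

where $\max\varnothing:=0$. Hence $\nabla H=0$ on the non-empty open set where the bracket is positive. As $L$ is a Laplace transform, $H$ is real-analytic on $(0,\infty)^{k+1}$. So $H$ is constant, and $\eta\sim D_{\boldsymbol\alpha}$.

**(i)⇒(ii).** Assume that (ii) fails, and let $m$ be admissible. Write $f^{-\boldsymbol\alpha}:=\prod_{i\le k}f_i^{-\alpha_i}$. By homogeneity, $p(y)K_m(y/r)=\mathbb E\,p(y-rm)$, so

$$
\int e^{-f\cdot y}\,p(y)\,K_m(y/r)\,dy=f^{-\boldsymbol\alpha}\,\mathbb E\,e^{-rf\cdot m},\qquad r>0.\tag{3.7}
$$

We also use polar coordinates. If $Q\ge0$ is homogeneous of degree $\beta-j$ on $(0,\infty)^j$, then

$$
\int e^{-f\cdot y}Q(y)\,dy=\Gamma(\beta)\int_{\Delta^{j-1}}(f\cdot y)^{-\beta}Q(y)\,dy_1\cdots dy_{j-1}.\tag{3.8}
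$$

For $0<\gamma<\min(1,\alpha_1,\dots,\alpha_k)$, set

$$
q(y):=p(y)\int_0^\infty\big(1-K_m(y/r)\big)\,r^{-1-\gamma}\,dr .
$$

By Lemma 3.3, the range $r\ge y_*/c$ contributes exactly $(c/y_*)^\gamma/\gamma$ to the integral. Over the remaining range, the integral of the absolute value is at most $(c/y_*)^\gamma\,C/(c(1-\gamma))$. Fix $\gamma$ so small that $q>0$ on $(0,\infty)^k$.

The function $p(y)y_*^{-\gamma}e^{-f\cdot y}$ is integrable, so Fubini's theorem and (3.7) give

$$
\int e^{-f\cdot y}q(y)\,dy=\frac{\Gamma(1-\gamma)}\gamma\,f^{-\boldsymbol\alpha}\,\mathbb E\big[(f\cdot m)^\gamma\big].
$$

Now $Q(y,s):=q(y)s^{\gamma-1}$ is homogeneous of degree $\beta-(k+1)$. By (3.8), it is integrable on $\Delta^k$. Let $\hat\eta=(\eta,1-\eta\mathbb X)$ have density proportional to $Q$ on $\Delta^k$. Again by (3.8),

$$
H(f)=\text{const}\cdot f_\partial^{-\gamma}\,\mathbb E\big[(f\cdot m)^\gamma\big].
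$$

Since $m\in W^\perp$, Lemma 2.1(b) shows that $\eta$ solves $(\mathrm M_w)$ for all $w\in W$. But $\eta\mathbb X<1$ a.s., so $W$ is not determining.

**Solutions on the simplex.** Assume that (ii) fails and $n\ge2$. By (3.3), $V\cap(0,1)^k$ contains two non-proportional vectors. Choose admissible $m$ and $m'$ concentrated so close to them that

$$
\mathbb E\Big[\frac m{\sum_im_i}\Big]\ne\mathbb E\Big[\frac{m'}{\sum_im'_i}\Big].\tag{3.9}
$$

Take constants $c,C$ for which Lemma 3.3 holds for both vectors, and set

$$
h(y):=\int_0^\infty\big(K_m(y/r)-K_{m'}(y/r)\big)\,\frac{dr}r .
$$

The bracket vanishes for $r\ge y_*/c$ and has modulus at most $2Cr/y_*$. So the integral of its absolute value is at most $2C/c$, and $h$ is bounded and homogeneous of degree $0$. By (3.7) and Frullani's integral,

$$
\int e^{-f\cdot y}p(y)h(y)\,dy=f^{-\boldsymbol\alpha}\psi(f),\qquad\psi(f):=\mathbb E\log(f\cdot m')-\mathbb E\log(f\cdot m).
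$$

The function $\psi$ is constant along $W$, and $\nabla\psi(1,\dots,1)\neq0$ by (3.9).

For small $\varepsilon>0$, let $\eta$ have density proportional to $1+\varepsilon h$ with respect to $D_{\boldsymbol\alpha}$. By (3.8), $H$ is proportional to $1+\varepsilon\psi$. Lemma 2.1 shows that $\eta$ solves $(\mathrm M_w)$ for all $w\in W$ and that its law is not $D_{\boldsymbol\alpha}$. Its density tends to $1$ uniformly as $\varepsilon\downarrow0$.

Finally, let $d=k-1$ and let $\eta$ be a solution on $\Delta^{k-1}$. Then $H$ depends only on $f\in(0,\infty)^k$, and $\nabla H(f)$ is orthogonal both to $W$ and to $f$. So $\nabla H$ vanishes off $W$, and hence everywhere. Thus $\eta\sim D_{\boldsymbol\alpha}$. ∎

**Remark 3.4.** The truncation in Proposition 3.1 is unavailable when $\sigma$ has an atom in $\{w<0\}$. Mass added at that point merges with the mass already there, so (2.2) fails.

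**Corollary 3.5** (One weight). *A weight $w\in\mathbb R^k$ is determining for $D_{\boldsymbol\alpha}$ if and only if it has no zero entry and either all its entries have the same sign or $\alpha_1+\dots+\alpha_k\le1$.*

*Proof.* If $w_i=0$, take a Dirichlet vector and replace its $i$-th entry by $0$. This leaves $\eta w$ unchanged and commutes with $\eta\mapsto(1-t)\eta+t\delta_x$ for $x\ne i$. It therefore gives another solution.

If $w$ has no zero entry, then $\mathbb Rw$ is in general position. Since $k\ge2$, condition (1.1) with $d=1$ is equivalent to $\beta\le1$. ∎

**Remark 3.6.** Let $\sigma$ be diffuse with $\beta>1$. Take a partition of $\mathbb X$ into $k\ge3$ cells of positive measure, and a sign-changing weight $w$ that is constant and non-zero on each cell. Reweight $\mathcal D_\sigma$ by a density from Theorem 1.2, evaluated at the cell masses. The resulting law satisfies $(\mathrm M_w)$ for every $G$ depending only on those masses, yet the masses are not Dirichlet distributed with parameter given by $\sigma$. So Theorem 1.1 cannot be proved one partition at a time.

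## 4. Examples and applications

**The uniform law on a triangle.** Take $\boldsymbol\alpha=(1,1,1)$ and $w=(1,1,-1)$. Let $(U_1,U_2,U_3)$ be uniform on $\Delta^2$, and let $I$ be independent of it and uniform on $\{1,3\}$. Put

$$
\eta:=U_1\delta_2+U_2\delta_I+\tfrac12U_3(\delta_2+\delta_3).
$$

Since $\mathbb E(aU_1+bU_2+cU_3)^{-3}=(abc)^{-1}$ for $a,b,c>0$, we find

$$
H(f)=\frac{f_1+f_3}{f_2+f_3}.
$$

This is constant along $w$, so $\eta$ solves $(\mathrm M_w)$. Yet $\eta\{1\}=0$ with probability $1/2$.

**Finite differences.** For $1\le n\le k-1$, let $W$ be spanned by the $n$-th difference weights

$$
\sum_{l=0}^n(-1)^l\binom nl\mathbf 1_{\{j+l\}},\qquad j=1,\dots,k-n.
$$

Then $W^\perp$ consists of the polynomials of degree less than $n$, restricted to $\{1,\dots,k\}$, and is in general position. By the argument for (3.2), so is $W$. The entries of each element of $W$ sum to zero, so $W$ contains no positive vector.

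By Theorem 1.2, these weights are determining exactly when $\sum_i\max(1-\alpha_i,0)\ge n$. For the symmetric parameter $\alpha_i=\beta/k$ with $k\ge\beta$, this says that the number $k-n$ of weights is at least $\beta$.

**The gamma measure.** In [2], the identity for $\mathcal D_\sigma$ is deduced from the Mecke identity of the gamma process $\nu$. The weighted form of the latter is

$$
\mathbb E\big[\nu w\,G(\nu)\big]=\int\!\!\int_0^\infty\mathbb E\big[G(\nu+s\delta_x)\big]\,w(x)\,e^{-s}\,ds\,d\sigma(x).
$$

Suppose that $w(x_+)>0>w(x_-)$, and put $\mu:=|w(x_-)|\,\delta_{x_+}+w(x_+)\,\delta_{x_-}$. Then $\mu w=0$, so $\nu+\mu$ satisfies the same identity. A sign-changing weight therefore never characterizes the gamma measure. By Theorem 1.1, it does characterize the normalized measure $\mathcal D_\sigma$ whenever $\sigma$ is diffuse and $w\neq0$ $\sigma$-a.e.
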